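# Orthogonality-Promoting Distance Metric Learning: Optimal Rounding and a Cube-Root Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonality-promoting distance metric learning (DML) fits $R$ projection vectors to similar and dissimilar pairs while keeping their Gram matrix near the identity. The problem is nonconvex, and the convex relaxations proposed for it have no approximation guarantee. We determine, up to absolute constants, how well it can be solved in polynomial time. First, we give a rounding procedure that turns any Mahalanobis matrix into at most $R$ exactly orthogonal vectors. Together with a convex relaxation, it comes within $O(R^{-1/3})$ of the global optimum on every dataset. Second, we prove that a smaller order of error is NP-hard to attain for every fixed regularization parameter $\gamma>0$ and all large $R$. Without the regularizer, error $O(R^{-1/2})$ is attainable. If exactly $R$ vectors are required and $1/R\le\gamma\ll1$, the threshold is $\Theta(\gamma^{1/3})$. Third, we identify the geometry behind the cube root. Realizing a mixture of rank-$R$ projections on $N$ vectors, with distortion $\epsilon$ and with projection vectors that are orthonormal up to $\kappa$, takes

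$$R=\Theta\Big(\frac{\log N}{\epsilon^2(\epsilon+\kappa)}\Big)$$

when $N$ is at least a fixed power of $R$. For constant $\kappa$ this is the Johnson–Lindenstrauss bound. For exact orthonormality it is $\epsilon^{-3}\log N$.

## 1 Introduction

DML [26] learns a distance $\|Ax-Ay\|$ that is small on similar pairs and large on dissimilar ones. The rows of $A\in\mathbb R^{R\times D}$ are called projection vectors. Orthogonality-promoting regularization pushes $AA^\top$ toward the identity. Its aims are a metric that is *compact* (few vectors), *balanced* (good on rare and common classes alike) and *generalizable*.

Xie, Wu, Zhu and Xing [25] replace the resulting nonconvex problem by convex problems in $M=A^\top A$, using the trace as a surrogate for the rank. They leave the error of this replacement for future study. Three questions remain. First, does any efficient method come close to the global optimum of the original problem? Second, what is the best possible guarantee? Third, how many projection vectors does orthogonality cost when every class must be served?

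Standard tools do not answer these questions. A Gaussian projection reduces the rank of $M$ and nearly preserves distances. It can also move the singular values by constant factors, which raises the regularizer by order $R$. Truncating the spectrum can erase a class completely.

Our contributions are as follows.

- We give a rounding procedure that preserves distances and has an exactly prescribed spectrum (Theorem 1). It depends on neither the data nor the regularizer.
- We obtain polynomial-time algorithms with error $O(R^{-1/3})$ using at most $R$ vectors, and $O(\gamma^{1/3})$ using exactly $R$. Controlling the worst of $K$ classes costs a factor of order $(\log K)^{1/3}$ (Theorem 2).
- We prove matching hardness results (Theorem 3).
- We determine the optimal tradeoff among compactness, distortion and orthogonality (Theorem 4).

## 2 Related Works

### 2.1 Distance Metric Learning

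Xie et al. [25] bound an imbalance factor for the nonconvex optimum and the generalization error for their convex regularizers. Neither result connects the convex solution to the nonconvex optimum. Ihara et al. [11] give an approximation scheme for a robust form of DML in fixed dimension $D$. We know of no earlier dimension-free approximation guarantee, or approximation threshold, for the orthogonality-promoting problem.

### 2.2 Convex Relaxation and Rank Reduction

The relaxation we use is known. It is the majorization relaxation of Kim, Tawarmalani and Richard [14], and its water-filling form appears in [2, 20]. Our contribution is its rounding.

The Johnson–Lindenstrauss (JL) lemma [13], which is optimal [15], and its semidefinite form [23] reduce rank without prescribing the spectrum. Extreme-point methods [16, 24] respect spectral constraints, but their rank overhead is polynomial in the number $N$ of preserved quantities. For example, Tantipongpipat et al. [24] obtain rank $R+O(\sqrt N)$ under $0\preceq M\preceq I$, and they note that the JL approach of [23] has no upper bound on eigenvalues.

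Jain [12] recently settled the JL dimension for all parameters by iterating updates $M^{1/2}(I+Q)M^{1/2}$ whose errors sum geometrically. The first phase of our rounding is a data-independent, trace-preserving version of that update, with eigenvalues frozen at both $0$ and $1$ as in [24]. The second phase uses the classical dilation of a contraction to an isometry.

### 2.3 Hardness of Approximation

Chawin and Haviv [5] prove hardness for low-rank completion with approximate entries, without an orthogonality requirement. Label Cover was used for tight geometric hardness in [4, 8]. Our tests by random sign sums follow [8], and our edge test resembles the set cover gadget of Lund and Yannakakis [17]. The cube root comes from a new ingredient: a block of features that uses up almost all of the $R$ vectors.

## 3 Preliminaries

**Distance Metric Learning.** We represent a pair $(x,y)$ by $z=x-y$ and scale the margin to $1$. The pairs come in $K$ groups, such as classes. Group $k$ has similar pairs $\mathcal S_k$, dissimilar pairs $\mathcal D_k$ and loss

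$$L_k(M)=\frac1{|\mathcal S_k|}\sum_{z\in\mathcal S_k}z^\top Mz+\frac1{|\mathcal D_k|}\sum_{z\in\mathcal D_k}\max(0,1-z^\top Mz).$$

Let $L=\max_kL_k$. The case $K=1$ is the loss of [25]. Larger $K$ asks for balancedness directly.

**Orthogonality-Promoting Regularization.** For a matrix $A$ with any number of rows, let $\Omega(A)=\sum_jh(\lambda_j)$, where $\lambda_j$ are the eigenvalues of $AA^\top$. We consider the three regularizers of [25] and the hard constraint.

| Regularizer | $h(\lambda)$ |
|---|---|
| Squared Frobenius norm (SFN) | $(\lambda-1)^2$ |
| Von Neumann divergence (VND) | $\lambda\log\lambda-\lambda+1$ |
| Log-determinant divergence (LDD) | $\lambda-\log\lambda-1$ |
| Orthogonal constraint (OC) | $0$ at $\lambda=1$, otherwise $\infty$ |

Each $h$ is convex and nonnegative, with $h(1)=0$ and

$$h(\lambda)\ge\tfrac14\min\{(\lambda-1)^2,|\lambda-1|\}.\tag{1}$$

For the first three, this follows from $|h'(\lambda)|\ge|\lambda-1|/2$ on $(0,2]$ and convexity. These three also satisfy

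$$h(\nu y)\le h(\nu)+1+\log(1/y)\qquad(\nu>0,\ 0<y\le1).\tag{2}$$

For SFN and VND, use convexity and $h(0)=1$. For LDD it is immediate.

**Approximation Error.** Given $R\le D$ and $\gamma>0$, the problem is

$$\mathrm{OPT}=\min_{A\in\mathbb R^{R\times D}}J(A),\qquad J(A)=L(A^\top A)+\gamma\,\Omega(A).\tag{3}$$

The *error* of a matrix $A$ is $(J(A)-\mathrm{OPT})/(1+\mathrm{OPT})$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\|\xi\|_{L_q}=(\mathbb E|\xi|^q)^{1/q}$. Projections are orthogonal. As usual, we disregard the arbitrarily small numerical errors of convex solvers and eigendecompositions.

## 4 Convex Relaxation

The convex regularizers of [25] do not involve $R$, and each is minimized at a positive multiple of $I_D$. For large $\gamma$, their solutions therefore have full rank. We use a relaxation that keeps track of $R$.

Let $M\succeq0$ have eigenvalues $\mu_1\ge\dots\ge\mu_D$. Call $\lambda_1\ge\dots\ge\lambda_R\ge0$ *feasible* for $M$ if

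$$\sum_{j\le i}\mu_j\le\sum_{j\le i}\lambda_j\quad(i<R),\qquad \operatorname{tr}M=\sum_{j\le R}\lambda_j .$$

Let $\widehat\Omega(M)$ be the minimum of $\sum_jh(\lambda_j)$ over feasible $\lambda$. The relaxed problem is

$$\min_{M\succeq0}\ L(M)+\gamma\,\widehat\Omega(M).\tag{4}$$

Sums of largest eigenvalues are convex, so (4) is a convex program in $(M,\lambda)$ and can be solved in polynomial time. If $A$ has $R$ rows, the spectrum of $AA^\top$ is feasible for $A^\top A$. Hence the value of (4) is at most $\mathrm{OPT}$.

One spectrum is optimal for all regularizers at once. Put $\nu_i=(R-i)^{-1}\sum_{j>i}\mu_j$. Let $\ell$ be the least $i\in\{0,\dots,R-1\}$ with $\mu_{i+1}\le\nu_i$, and let $\nu=\nu_\ell$. Define

$$\lambda^*=(\mu_1,\dots,\mu_\ell,\nu,\dots,\nu)\in\mathbb R^R.$$

**Lemma 1.** *We have $\mu_j>\nu$ for $j\le\ell$, and $\widehat\Omega(M)=\sum_jh(\lambda_j^*)$.*

## 5 Optimization

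We solve (4) and round its solution $M$. The rounding has an integer parameter $s$ with $4\le s\le R/4$.

If $\nu=0$, then $M$ has rank below $R$, and we return its exact factorization padded with zero rows. Otherwise we round $M/\nu$ and multiply the output by $\sqrt\nu$. So assume $\nu=1$.

The procedure maintains an orthogonal decomposition of $\mathbb R^D$ and a matrix

$$X=H\oplus Y\oplus0,\qquad H\succeq I_r,\quad 0\preceq Y\preceq I_n,\quad r+\operatorname{tr}Y=R.\tag{5}$$

Initially $X=M$, the block $H$ holds the $\ell$ largest eigenvalues, and $Y$ holds the others.

**Shrinking.** While $n>s$, set $m=\lfloor n/4\rfloor$ and perform three steps.

1. Choose $2m$ eigenvalues of $Y$ that are all at most $1/2$, or all at least $1/2$. Let $Y_1$ be the corresponding diagonal block in an eigenbasis. Put $S=Y_1$ in the first case and $S=I-Y_1$ in the second.
2. Draw a uniformly random $m\times m$ orthogonal matrix $U$, and replace $Y_1$ by
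$$Y_1+S^{1/2}QS^{1/2},\qquad Q=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}.$$
3. In the first case, move $m$ eigenvectors of the new block with eigenvalue $0$ to the zero block. In the second, move $m$ eigenvectors with eigenvalue $1$ to $H$.

**Folding.** Now $n\le s$ and $r\ge R-s\ge3n$. We absorb $Y$ into the $r$ vectors that represent $H$. Draw a uniformly random $n\times r$ matrix $O$ with $OO^\top=I_n$. Put $W=Y^{1/2}OH^{-1/2}$ and output

$$A=\big[\,H^{1/2}(I-W^\top W)^{1/2},\ \ O^\top Y^{1/2},\ \ 0\,\big].\tag{6}$$

We call this the *basic* rounding. The *full* rounding differs in one step. Before folding, it removes the $R-r$ largest eigenpairs $(y_i,v_i)$ from $Y$, replacing these eigenvalues by zero. After folding, it appends the rows $\sqrt{y_i}\,v_i^\top$.

## 6 Theoretical Analysis

### 6.1 Analysis of Approximation Error

**Theorem 1.** *For both roundings, every $z\in\mathbb R^D$ and every $2\le q\le s$,*

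$$\big\|\,\|Az\|^2-z^\top Mz\,\big\|_{L_q}\le C\Big(\sqrt{\frac qs}+\frac sR\Big)\,z^\top Mz.$$

- *The basic rounding has $r\in[R-s,R]$ rows and $AA^\top=\operatorname{diag}(\lambda_1^*,\dots,\lambda_r^*)$. Hence $\Omega(A)\le\widehat\Omega(M)$.*
- *The full rounding has exactly $R$ rows. For SFN, VND and LDD, $\Omega(A)\le\widehat\Omega(M)+2s$.*

The first error term is the noise of shrinking, and the second is the bias of folding. Balancing them gives a cube root.

**Theorem 2.** *Let $q=2+\log K$ and $R\ge512q$. For every dataset, randomized polynomial-time algorithms achieve the following.*

- *(a) For all four regularizers and all $\gamma>0$: a matrix with at most $R$ rows and expected error at most $C(q/R)^{1/3}$.*
- *(b) For SFN, VND and LDD, and $1/R\le\gamma\le1/(512q)$: a matrix with exactly $R$ rows and expected error at most $C(q\gamma)^{1/3}$.*

The bounds do not depend on the dimension, the number of pairs, the norms of the data or the class frequencies.

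### 6.2 Analysis of Hardness

**Theorem 3.** *For each of the four regularizers, the following hold.*

- *(a) Fix $R\ge1024$ and $\gamma\ge R^{-2/3}$, and let $K=1$. It is NP-hard to find a matrix of error at most $cR^{-1/3}$, even if any number of rows is allowed.*
- *(b) Fix $R\ge1024$ and $1/R\le\gamma\le1/2$, and let $K=1$. It is NP-hard to find a matrix with exactly $R$ rows and error at most $c\gamma^{1/3}$.*
- *(c) Fix $\alpha>1$. On instances with $R=\Theta(\log^\alpha K)$, these two tasks are NP-hard under randomized reductions for errors $c(\log K/R)^{1/3}$ and $c(\gamma\log K)^{1/3}$, respectively. Here $\gamma$ is any efficiently computable function of $R$, with $\gamma\ge R^{-2/3}$ for the first task and $1/R\le\gamma\le R^{-1/\alpha}$ for the second.*

Thus the rates in Theorem 2 are optimal in these ranges. Without the regularizer, Gaussian rounding [13, 23] has error $O(\sqrt{q/R})$, so promoting orthogonality makes DML strictly harder to approximate.

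The theorem also shows the value of dropping a few vectors. For fixed $\gamma$, the error attainable with exactly $R$ vectors does not vanish as $R$ grows. It does vanish if $O(R^{2/3})$ vectors may be dropped.

### 6.3 Analysis of Compactness

The matrices with $0\preceq M\preceq I$ and $\operatorname{tr}M=R$ are the convex combinations of rank-$R$ projections. Fix such an $M$, vectors $z_1,\dots,z_N$ with $N\ge2$, and numbers $\epsilon\in(0,1]$ and $\kappa\in[0,1]$. An *$(\epsilon,\kappa)$-embedding* is a matrix $A$ with at most $R$ rows such that

$$I\preceq AA^\top\preceq(1+\kappa)I,\qquad \big|\|Az_i\|^2-z_i^\top Mz_i\big|\le\epsilon\,z_i^\top Mz_i\quad\text{for all }i.$$

As in the regularizers, $AA^\top$ is compared with $I$ itself, so $A$ cannot be rescaled freely.

**Theorem 4.** *Let $R^*=\dfrac{\log N}{\epsilon^2(\epsilon+\kappa)}$.*

- *(a) If $R\ge CR^*$, a random matrix computed from $M$ in polynomial time is an $(\epsilon,\kappa)$-embedding with probability at least $1/2$.*
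- *(b) If $2\le R\le cR^*$, $\epsilon\le c$ and $N\ge R^C$, then some $M$ and $z_1,\dots,z_N$ have no $(\epsilon,\kappa)$-embedding.*

Part (b) needs no complexity assumption. Strict orthonormality costs a factor $1/\epsilon$ over the JL bound, and a slack $\kappa>\epsilon$ reduces this factor to $1/\kappa$. This agrees with the experiments of [25], in which near-orthogonality outperformed strict orthogonality.

### 6.4 Analysis of Balancedness and Generalization Error

The imbalance factor of [25] is the ratio of the largest to the smallest squared distance between $K$ class means. An upper bound on it is a set of linear constraints on $M$, and these can be added to (4). Apply Theorem 1 to the differences of the means, with $q$ and $s$ as in the proof of Theorem 2(a). If $R\ge Cq$, then with probability at least $0.9$ rounding multiplies the imbalance factor by at most $1+C(q/R)^{1/3}$. This needs only $R\gtrsim\log K$, whereas the analysis in [25] assumes $R\ge K-1$ and low noise.

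The rounding sees only $M$. Its loss bound, inequality (7) below, therefore holds for population losses as well. Any bound on the population loss of $M$ transfers to $A$ with the same cube-root error.

## 7 Conclusions

We have determined the order of the best polynomial-time approximation for orthogonality-promoting DML. A convex relaxation followed by shrinking and folding attains it, and the same rounding yields an optimal JL lemma for nearly orthonormal vectors. The constants are not optimized. The threshold remains open for regularization weaker than in Theorem 3, and we have shown the factor $(\log K)^{1/3}$ to be computationally necessary only when $R$ is polylogarithmic in $K$.

## Appendix A. Proof of Lemma 1

The index $i=R-1$ satisfies $\mu_{i+1}\le\nu_i$, so $\ell$ exists. If $\ell\ge1$, minimality gives

$$\mu_\ell>\nu_{\ell-1}=\frac{\mu_\ell+(R-\ell)\nu}{R-\ell+1},$$

and hence $\mu_\ell>\nu$. Since $\mu_j\le\nu$ for $j>\ell$, the vector $\lambda^*$ is feasible.

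Let $\lambda$ be feasible. Its partial sums dominate those of $\lambda^*$ for $i\le\ell$, and they agree at $i=R$. On $[\ell,R]$ the partial sums of $\lambda$ are concave in $i$, while those of $\lambda^*$ are linear. So $\lambda$ majorizes $\lambda^*$, and Karamata's inequality gives $\sum_jh(\lambda_j)\ge\sum_jh(\lambda_j^*)$. ∎

## Appendix B. Proof of Theorems 1 and 2

### B.1 Proof Outline

We analyze each phase in a lemma and then combine the two.

**Lemma 2.** *Shrinking is well defined and preserves (5). For $2\le q\le s$, its output $X$ satisfies*
$$\|z^\top Xz-z^\top Mz\|_{L_q}\le C\sqrt{q/s}\;z^\top Mz.$$

**Lemma 3.** *Let $X=H\oplus Y\oplus0$ with $H\succeq I_r$, $0\preceq Y\preceq I_n$ and $r\ge3n\ge3$. The matrix (6) satisfies $AA^\top=H$. For $q\ge2$,*
$$\big|\mathbb E\|Az\|^2-z^\top Xz\big|\le\frac{3n}r\,z^\top Xz,\qquad \big\|\,\|Az\|^2-\mathbb E\|Az\|^2\big\|_{L_q}\le C\sqrt{\frac qr}\,z^\top Xz.$$

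### B.2 Proof of Lemma 2

The initial matrix satisfies (5) by Lemma 1. At each step, at least $n/2\ge2m$ eigenvalues lie on one side of $1/2$. In both cases $S\preceq Y_1$ and $S\preceq I-Y_1$. Since $-I\preceq Q\preceq I$, the new block lies between $0$ and $I$. Its trace is unchanged, because $S$ is diagonal and $Q$ has zero diagonal.

The matrices $I\pm Q$ have rank $m$. In the first case the new block is $S^{1/2}(I+Q)S^{1/2}$. In the second it is $I-S^{1/2}(I-Q)S^{1/2}$. So step 3 is possible, and it preserves (5).

The sizes $n_j$ and $m_j$ at step $j$ are deterministic. They satisfy $n_j>s$, $m_j\ge n_j/8$ and $n_{j+1}\le\frac78n_j$. Hence $\sum_jm_j^{-1/2}\le C/\sqrt s$.

Let $Z_j$ be the value of $z^\top Xz$ before step $j$. Apply $S^{1/2}$ to the component of $z$ in the chosen block, and split the result into halves $w_1,w_2$. Then

$$Z_{j+1}-Z_j=2w_1^\top Uw_2,\qquad 2\|w_1\|\|w_2\|\le\|w_1\|^2+\|w_2\|^2\le Z_j.$$

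Given the past, $w_1^\top Uw_2$ is distributed as $\|w_1\|\|w_2\|\zeta$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{m_j}$. For a standard Gaussian vector $g\in\mathbb R^{m_j}$, independence of length and direction gives

$$\sqrt q\ge\|g_1\|_{L_q}=\big\|\|g\|\big\|_{L_q}\|\zeta\|_{L_q}\ge\sqrt{m_j}\,\|\zeta\|_{L_q}.$$

Thus $\|Z_{j+1}-Z_j\|_{L_q}\le\sqrt{q/m_j}\,\|Z_j\|_{L_q}$. By induction, the total relative error is at most

$$\prod_j\big(1+\sqrt{q/m_j}\big)-1\le\exp\big(C\sqrt{q/s}\big)-1.$$

This is at most $C\sqrt{q/s}$, since $q\le s$. ∎

### B.3 Proof of Lemma 3

We use two known facts.

- (Araki–Yamagami [1].) For real matrices $B,B'$ of equal size, $\|(BB^\top)^{1/2}-(B'B'^\top)^{1/2}\|_F\le\sqrt2\,\|B-B'\|_F$.
- (Concentration [18, Chapter 5].) If $r\ge3$ and $f$ is $1$-Lipschitz on $SO(r)$ in the Frobenius metric, then $\|f-\mathbb Ef\|_{L_q}\le C\sqrt{q/r}$ under Haar measure.

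The second fact applies to functions of $O$, which is distributed as the first $n<r$ rows of a Haar element of $SO(r)$.

Since $\|W\|\le1$, the matrix (6) is defined. From $H^{1/2}W^\top=O^\top Y^{1/2}$ we get

$$AA^\top=(H-O^\top YO)+O^\top YO=H.$$

Write $z=(z_1,z_2,z_0)$, $u=H^{1/2}z_1$ and $v=Y^{1/2}z_2$. If $z^\top Xz=0$ then $Az=0$, so assume $\|u\|^2+\|v\|^2=1$. Let $T=(I-WW^\top)^{1/2}$. The singular value decomposition of $W$ gives

$$(I-W^\top W)^{1/2}=I-W^\top(I+T)^{-1}W.$$

Consequently $Az=u+O^\top(v-w)$, where

$$w=Y^{1/2}(I+T)^{-1}Y^{1/2}OH^{-1}u.$$

Expanding the square,

$$\|Az\|^2=1+2\langle Ou-w,v\rangle-2\langle Ou,w\rangle+\|w\|^2.$$

Under $O\mapsto-O$, the matrix $T$ is unchanged and $w$ changes sign. So $\langle Ou-w,v\rangle$ has mean zero. Also $\mathbb E\|Ou\|^2\le n/r$ and $\mathbb E\|w\|^2\le\mathbb E\|OH^{-1}u\|^2\le n/r$. The first bound follows by Cauchy–Schwarz.

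For the second bound, $OO^\top=I$ implies $T^2=BB^\top$ with

$$B=\big[(I-Y)^{1/2},\ Y^{1/2}O(I-H^{-1})^{1/2}\big].$$

The map $O\mapsto B$ is $1$-Lipschitz, so $O\mapsto T$ is $\sqrt2$-Lipschitz. By the resolvent identity, so is $O\mapsto(I+T)^{-1}$. Hence $w$ is $(1+\sqrt2)$-Lipschitz in $O$. The vectors $Ou$, $v$ and $w$ have norm at most $1$. Therefore $\|Az\|^2$ is $C$-Lipschitz in $O$, and concentration completes the proof. ∎

### B.4 Proof of Theorem 1

The case $\nu=0$ is immediate, so let $\nu>0$. Apply Lemma 3 conditionally on the output $X$ of shrinking, using $n\le s$ and $r\ge3R/4$. Lemma 2 gives $\|z^\top Xz\|_{L_q}\le Cz^\top Mz$, and the triangle inequality yields the distance bound. After undoing the scaling, the eigenvalues of $H$ are $\lambda_1^*,\dots,\lambda_r^*$. Since $h\ge0$, Lemma 1 gives $\Omega(A)\le\widehat\Omega(M)$.

In the full rounding, the appended rows reproduce the removed part of $Y$ exactly, so the distance bound still holds. The folded matrix annihilates each $v_i$, so these rows are orthogonal to the others.

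Let $t=R-r=\operatorname{tr}Y\le n$, with $Y$ taken before the removal. For $i\le t$ we have $\sum_{j\ge i}y_j\ge t-i+1$. Hence $y_i\ge(t-i+1)/(n-i+1)$, and

$$\prod_{i\le t}y_i\ge\binom nt^{-1}\ge2^{-n}.$$

By (2), $\sum_{i\le t}h(\nu y_i)\le t\,h(\nu)+t+n\log2\le t\,h(\nu)+2s$. The last $t$ entries of $\lambda^*$ equal $\nu$, which proves the claim. ∎

### B.5 Proof of Theorem 2

Let $M$ solve (4), and let $\epsilon=C(\sqrt{q/s}+s/R)$. By Theorem 1, we can write $\|Az\|^2=(1+\xi_z)z^\top Mz$ with $\xi_z\ge-1$ and $\|\xi_z\|_{L_q}\le\epsilon$.

The loss of a similar pair increases by at most $|\xi_z|\,z^\top Mz$. The loss of a dissimilar pair increases by at most $|\xi_z|$. Indeed, if $z^\top Mz\le1$, this holds because the hinge is $1$-Lipschitz. Otherwise $\|Az\|^2\ge1+\xi_z$.

By Minkowski's inequality, the positive part of $L_k(A^\top A)-L_k(M)$ has $L_q$ norm at most $\epsilon(1+L(M))$. Bounding a maximum of $K$ terms by their $\ell_q$ norm gives

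$$\mathbb E\max_k\big(L_k(A^\top A)-L_k(M)\big)_+\le K^{1/q}\epsilon\,(1+L(M))\le3\epsilon\,(1+L(M)).\tag{7}$$

Put $\rho=1/R$ in (a) and $\rho=\gamma$ in (b), and choose $s=\lceil q^{1/3}\rho^{-2/3}\rceil$. The hypotheses give $64q\le s\le R/4$. Each of $\sqrt{q/s}$, $s/R$ and $\rho s$ is $O((q\rho)^{1/3})$.

Use the basic rounding in (a) and the full rounding in (b). Both claims follow from (7), the regularizer bounds in Theorem 1, and $L(M)+\gamma\widehat\Omega(M)\le\mathrm{OPT}$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Proof Outline

A Label Cover instance is a bipartite graph without isolated vertices. Each vertex $w$ has a label set $\Sigma_w$, and each edge $e=(u,v)$ has a map $\pi_e:\Sigma_u\to\Sigma_v$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. The value of the instance is the largest fraction of satisfied edges. It is NP-hard to distinguish value $1$ from value at most $\delta$ in each of two settings:

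- for every constant $\delta>0$, with label sets of constant size [3, 22];
- for $\delta=(\log n)^{-\beta}$ with any constant $\beta>0$, on instances of size $n$ with label sets of size at most $n$ [6].

Let $F$ assign a vector $F(w,a)$ to every vertex $w$ and label $a\in\Sigma_w$. For an edge $e=(u,v)$, draw independent uniform signs $\sigma_a$ for $a\in\Sigma_u$, and $\sigma'_b,t_b$ for $b\in\Sigma_v$. The three *tests* of $e$ are

$$Z^1=\sum_a\sigma_aF(u,a),\qquad Z^2=\sum_b\sigma_b'F(v,b),$$

$$Z^3=\sum_{b:\,t_b=1}\sigma_b'F(v,b)+\sum_{a:\,t_{\pi_e(a)}=-1}\sigma_aF(u,a).$$

If $F$ is the scalar indicator of a labeling that satisfies $e$, each test always equals $\pm1$. Lemmas 4 and 5 give a converse when most of $F$ lies in few dimensions.

Fix $2\le q\le d$, $\theta=10^{-6}$ and $c_0=10^{-5}$. A vector is *heavy* if its squared norm exceeds $\theta/d$, and *light* otherwise. The *mass* of a family of vectors is the sum of their squared norms. For a random vector $Z$, let

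$$\operatorname{dev}(Z)=\big\|\,\|Z\|^2-1\big\|_{L_q}.$$

**Lemma 4.** *Let $\Pi$ be a projection whose kernel has dimension at most $d$. Let $(F_a)$ be a finite family with $\sum_a\|\Pi F_a\|^2\le1/20$ and $\operatorname{dev}(\sum_a\sigma_aF_a)\le c_0\sqrt{q/d}$. Then its mass lies in $[0.9,1.1]$, and its light vectors have mass at most $0.1$.*

**Lemma 5.** *Suppose $F(u,\cdot)$ and $F(v,\cdot)$ satisfy the hypotheses of Lemma 4, and $\operatorname{dev}(Z^3)\le c_0\sqrt{q/d}$. Then each family has at most $2d/\theta$ heavy vectors. Moreover, for some $a$, both $F(u,a)$ and $F(v,\pi_e(a))$ are heavy.*

The next lemma converts moments into average or worst-case losses.

**Lemma 6.** *Let the coordinates of $z\in\mathbb R^p$ be polynomials of degree at most two in independent uniform signs. For symmetric $X$, put $P_X=z^\top Xz-1$. Then $\|P_X\|_{L_2}\le C\|P_X\|_{L_1}$. Moreover, for $q\ge2$, with probability at least $1-\eta$, a sample of $\lceil\exp(Cq)(p^2+\log(1/\eta))\rceil$ independent copies of $z$ satisfies*
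$$\max_{\text{sample}}|P_X|\ge\tfrac12\|P_X\|_{L_q}\qquad\text{for all }X\text{ simultaneously}.$$

The last lemma contains everything we need about the regularizer.

**Lemma 7.** *For every projection $P$ of rank $p\ge1$, we have $p\,h(\|PA\|_F^2/p)\le\Omega(A)$. Consequently,*
$$\big|\|PA\|_F^2-p\big|\le2\sqrt{p\,\Omega(A)}+4\Omega(A).$$

We prove the four lemmas and then give the reduction.

### C.2 Proof of Lemma 4

We need a standard lower bound for sign sums; see [10, 19]. If $0\le x_a\le1$ and $\sum_ax_a^2\le q$, then for all real numbers $g_a$,

$$\Big\|\sum_a\sigma_ag_a\Big\|_{L_q}\ge\frac13\sum_ax_a|g_a|.\tag{8}$$

To check it, let $\psi=\prod_a(1+x_a\operatorname{sign}(g_a)\sigma_a)$. Then $\|\psi\|_{L_1}=1$ and $\|\psi\|_{L_2}\le\exp(q/2)$. By interpolation, $\|\psi\|_{L_{q/(q-1)}}\le\|\psi\|_{L_2}^{2/q}<3$. Since $\mathbb E[\psi\sum_a\sigma_ag_a]=\sum_ax_a|g_a|$, Hölder's inequality gives (8).

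Let $\Delta=\operatorname{dev}(\sum_a\sigma_aF_a)$. The mass equals $\mathbb E\|\sum_a\sigma_aF_a\|^2$, so it is within $\Delta\le c_0$ of $1$.

Let $\mathcal I$ index the light vectors, and put $G=\sum_{a\in\mathcal I}F_aF_a^\top$. Suppose $\operatorname{tr}G>0.1$. Then $\operatorname{tr}((I-\Pi)G)\ge1/20$, so the $d$ largest eigenvalues of $G$ sum to at least $1/20$. By convexity,

$$\operatorname{tr}G^{3/2}\ge20^{-3/2}d^{-1/2}.$$

Take a partition $\mathcal I=\mathcal I_1\sqcup\mathcal I_2$. For $a\in\mathcal I_1$, put $g_a=\sum_{a'\in\mathcal I_2}\sigma_{a'}\langle F_a,F_{a'}\rangle$. Average $\|\sum_a\sigma_aF_a\|^2-1$ over the signs outside $\mathcal I$. Then take its odd part under flipping all signs in $\mathcal I_1$. Both operations contract $L_q$, and the result is $2\sum_{a\in\mathcal I_1}\sigma_ag_a$.

Condition on the signs in $\mathcal I_2$ and apply (8) with $x_a=\sqrt{q/2}\,\|F_a\|$. This is allowed because the vectors are light and have mass at most $2$. We obtain

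$$\Delta\ge\frac23\sqrt{\frac q2}\sum_{a\in\mathcal I_1}\|F_a\|\,\mathbb E|g_a|.$$

Now average over a uniformly random partition. Each $a$ lies in $\mathcal I_1$ with probability $1/2$. Given this event, Jensen's inequality over the rest of the partition and Khintchine's inequality with constant $1/\sqrt2$ give

$$\mathbb E|g_a|\ge\frac1{2\sqrt2}\Big(\sum_{a'\in\mathcal I\setminus\{a\}}\langle F_a,F_{a'}\rangle^2\Big)^{1/2}\ge\frac{\|G^{1/2}F_a\|-\|F_a\|^2}{2\sqrt2}.$$

By Cauchy–Schwarz,

$$\sum_{a\in\mathcal I}\|F_a\|\,\|G^{1/2}F_a\|\ge\sum_{a\in\mathcal I}F_a^\top G^{1/2}F_a=\operatorname{tr}G^{3/2}.$$

Also $\sum_{a\in\mathcal I}\|F_a\|^3\le1.1\sqrt{\theta/d}$. Therefore

$$\Delta\ge\frac1{12}\big(20^{-3/2}-0.0011\big)\sqrt{q/d}>c_0\sqrt{q/d},$$

a contradiction. ∎

### C.3 Proof of Lemma 5

The bound on the number of heavy vectors follows from the bound on the mass. Put

$$p_b=\|F(v,b)\|^2,\qquad p_b'=\sum_{a\in\pi_e^{-1}(b)}\|F(u,a)\|^2.$$

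Then

$$\mathbb E\big[\|Z^3\|^2\mid t\big]=\tfrac12\sum_b(p_b+p_b')+\tfrac12\sum_bt_b(p_b-p_b').$$

Taking the odd part in $t$ gives $\operatorname{dev}(Z^3)\ge\frac12\|\sum_bt_b(p_b-p_b')\|_{L_q}$.

Let $\Lambda$ be the set of heavy labels of $v$, and suppose no heavy label of $u$ maps into $\Lambda$. By Lemma 4, $\sum_{b\in\Lambda}p_b\ge0.8$ and $\sum_{b\in\Lambda}p_b'\le0.1$. Apply (8) with $x_b=\sqrt{q\theta/(2d)}$ on $\Lambda$ and $x_b=0$ elsewhere. This gives

$$\operatorname{dev}(Z^3)\ge\frac{0.7}6\sqrt{\frac{q\theta}{2d}}>c_0\sqrt{q/d},$$

a contradiction. ∎

### C.4 Proof of Lemma 6

Let $\mathcal T$ be the noise operator that multiplies each multilinear monomial of degree $j$ by $3^{-j/2}$. The hypercontractive inequality [21] gives $\|\mathcal TP\|_{L_{2q}}\le\|P\|_{L_q}$, because $1/3\le(q-1)/(2q-1)$.

On polynomials of degree at most four, $\mathcal T$ has at most five eigenvalues, all fixed and nonzero. Its inverse there is a fixed polynomial in $\mathcal T$, and so has norm at most $C$ on $L_q$. Thus $\|P_X\|_{L_{2q}}\le C\|P_X\|_{L_q}$. The Paley–Zygmund inequality for $|P_X|^q$ gives

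$$\Pr\big[|P_X|\ge\tfrac12\|P_X\|_{L_q}\big]\ge\exp(-Cq).$$

Taking $q=2$ proves the first claim.

Each set $\{|P_X|\ge t\}$ is a union of two halfspaces in the variable $zz^\top$. These sets therefore have VC dimension $V=O(p^2)$. By the net theorem [7, 9], with probability at least $1-\eta$, a sample of size $O(\varphi^{-1}(V\log(2/\varphi)+\log(1/\eta)))$ meets every such set of probability at least $\varphi$. Take $\varphi=\exp(-Cq)$. ∎

### C.5 Proof of Lemma 7

Let $(\lambda_j,u_j)$ be orthonormal eigenpairs of $AA^\top$, and put $\omega_j=\|Pu_j\|^2\in[0,1]$. Then $\sum_j\omega_j=p$ and $\sum_j\omega_j\lambda_j=\|PA\|_F^2$. Jensen's inequality gives

$$p\,h(\|PA\|_F^2/p)\le\sum_j\omega_jh(\lambda_j)\le\Omega(A).$$

The second claim follows from (1). ∎

### C.6 The Reduction

**Parameters.** For (a) and (b), let $q=2$. For (c), let $q=\lceil\log n\rceil$ and $R=\lceil q^\alpha\rceil$, where the size $n$ of the Label Cover instance is large.

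Put $\rho=1/R$ when any number of rows is allowed (the *free case*), and $\rho=\gamma$ when exactly $R$ rows are required (the *exact case*). For a small absolute constant $c_1$, set

$$r=\lceil q^{1/3}\rho^{-2/3}\rceil,\qquad \epsilon=c_1\sqrt{q/r}.$$

Since $1/R\le\rho\le1/q$ and $R\ge512q$, we have

$$q\le r<R,\qquad \tfrac12c_1(q\rho)^{1/3}\le\epsilon\le c_1\min\{1,\rho r\}.\tag{9}$$

Take Label Cover soundness $\delta<\frac12(\theta/(8r))^2$. This is a constant in (a) and (b). In (c), $\delta=(\log n)^{-3\alpha}$ suffices.

**Construction.** Let $\mathcal F$ be the space of real functions on vertex–label pairs, with Euclidean norm

$$\|f\|^2=\mathbb E_{e=(u,v)}\ \tfrac12\Big(\sum_af(u,a)^2+\sum_bf(v,b)^2\Big).$$

A test with fixed signs is a linear functional of $f$, and hence a vector $z\in\mathcal F$. For a random edge, a random one of its three tests and random signs, expanding the square gives

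$$\mathbb E\langle f,z\rangle^2=\|f\|^2.\tag{10}$$

The feature space is $\mathbb R^{R-r}\oplus\mathcal F^{\oplus r}$. The *head vectors* are the standard basis vectors of $\mathbb R^{R-r}$. The *tail vectors* are the tests, each placed in one of the $r$ copies of $\mathcal F$.

Each such vector $z$ contributes a dissimilar pair with difference $z$ and a similar pair with difference $z/2$. With $x=\|Az\|^2$, their total loss is

$$\frac x4+\max(0,1-x)\ge\frac14+\frac{|x-1|}4,\tag{11}$$

with equality at $x=1$.

In (a) and (b), there is one group. Multiplicities give half of the weight uniformly to the head vectors. The other half follows the distribution in (10), placed in a uniformly random copy. The label sets have constant size, so this dataset has polynomial size.

In (c), we draw the sample of Lemma 6 for each copy, edge and test, with failure probabilities summing to at most $0.1$. Each sampled vector and each head vector forms its own group. Then $\log K=\Theta(q)$ with absolute constants, so the dataset again has polynomial size. We condition on the success of all samples.

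The coordinates may involve square roots, but they can be rounded to polynomially many bits. Indeed, $J(A)\le1$ implies $\|A\|^2\le2+4/\gamma$ by (1), so rounding changes the relevant losses negligibly.

**Completeness.** Suppose a labeling satisfies every edge, and let $f$ be its indicator. Then $\|f\|=1$. The matrix $A=I_{R-r}\oplus f^\top\oplus\dots\oplus f^\top$ has $R$ orthonormal rows and maps every head and tail vector to a unit vector. Hence $\mathrm{OPT}=1/4$.

**Soundness.** Suppose $J(A)\le1/4+\epsilon$, where $A$ has exactly $R$ rows in the exact case. We show that the Label Cover value exceeds $\delta$.

Write $A=[A_0,A_+]$ and $A_+=[A_1,\dots,A_r]$ according to the blocks of the feature space. The rows of $A_i$ are elements of $\mathcal F$, so together they form a vector-valued assignment $F_i$. Applying $A_i$ to a test vector evaluates that test on $F_i$. Let $\Delta_{i,e}$ be the largest value of $\operatorname{dev}$ among the three tests of $e$ on $F_i$. By (11) and Lemma 6,

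$$\gamma\,\Omega(A)\le\epsilon,\qquad \|A_0\|_F^2\ge(1-8\epsilon)(R-r),\qquad \mathbb E_{i,e}\Delta_{i,e}\le C\epsilon.\tag{12}$$

The last bound and (10) give

$$\big|\|A_+\|_F^2-r\big|\le C\epsilon r.\tag{13}$$

In the exact case, (9) gives $\Omega(A)\le c_1r$. In the free case $\gamma\ge R^{-2/3}\ge1/r$, so $\Omega(A)\le\epsilon r\le c_1r$. In that case (9) also gives $\epsilon R\le c_1r$, and hence $R\,\Omega(A)\le c_1r^2$.

Let $\Pi$ project onto the column space of $A_0$. Its rank is at most $R-r$. Let $p$ be the rank of $I-\Pi$.

*Step 1: $p\le4r$.* By (13), $\|(I-\Pi)A\|_F^2\le\|A_+\|_F^2\le2r$. If $p>4r$, then Lemma 7 and (1) give $\Omega(A)\ge p/16>r/4$, a contradiction.

*Step 2: $\|\Pi A_+\|_F^2\le C\sqrt{c_1}\,r$.* In the free case, Lemma 7 and (12) give

$$\|\Pi A_+\|_F^2=\|\Pi A\|_F^2-\|A_0\|_F^2\le2\sqrt{R\,\Omega(A)}+4\Omega(A)+8\epsilon R\le C\sqrt{c_1}\,r.$$

In the exact case $r\le p\le4r$, so Lemma 7 gives

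$$\|(I-\Pi)A_+\|_F^2=\|(I-\Pi)A\|_F^2\ge r-C\sqrt{c_1}\,r.$$

Subtracting this from the upper bound on $\|A_+\|_F^2$ in (13) proves the claim.

*Step 3: decoding.* By the definition of the norm on $\mathcal F$,

$$\mathbb E_{i,e}\ \tfrac12\Big(\sum_a\|\Pi F_i(u,a)\|^2+\sum_b\|\Pi F_i(v,b)\|^2\Big)=\frac{\|\Pi A_+\|_F^2}r\le C\sqrt{c_1}.$$

Put $d=4r$. By (12), $\mathbb E_{i,e}\Delta_{i,e}\le Cc_1\sqrt{q/d}$. If $c_1$ is small enough, Markov's inequality shows that at least half of the pairs $(i,e)$ satisfy the hypotheses of Lemma 5.

Fix an $i$ for which at least half of the edges do. Give each vertex an independent, uniformly random heavy label of $F_i$, or any label if it has none. By Lemma 5, the expected fraction of satisfied edges is at least $\frac12(\theta/(8r))^2>\delta$.

**Conclusion.** On instances of value $1$, any matrix of error at most $4\epsilon/5$ has $J(A)\le1/4+\epsilon$. On instances of value at most $\delta$, no permitted matrix has this property. Evaluating $J$ on an algorithm's output therefore decides Label Cover. By (9), $\epsilon\ge\frac12c_1(q\rho)^{1/3}$, which proves all parts of Theorem 3. ∎

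## Appendix D. Proof of Theorem 4

### D.1 Upper Bound

Here $\ell=0$ and $\nu=1$, so $H=I_r$. Let $q=2+\log N$ and $s=\lceil C_1q/\epsilon^2\rceil$, where $C_1$ is a large constant. If the constant in $R\ge CR^*$ is large enough, then $s/R\le c_2(\epsilon+\kappa)$ for any prescribed constant $c_2>0$.

It suffices to obtain relative $L_q$ error at most $\epsilon/3$ for every $z$. Markov's inequality and a union bound then give failure probability at most $N3^{-q}<1/2$.

If $\kappa\le\epsilon$, the basic rounding achieves this by Theorem 1, with $AA^\top=I$.

If $\kappa>\epsilon$, we use the slack to remove the bias of folding. Let $\beta=(1-\operatorname{tr}Y/r)^{-1/2}$, so that $1\le\beta^2\le1+2s/R\le1+\kappa$. Replace (6) by

$$A'=\big[\beta(I-O^\top YO)^{1/2},\ O^\top Y^{1/2},\ 0\big].$$

Then $A'A'^\top=\beta^2(I-O^\top YO)+O^\top YO$ lies between $I$ and $\beta^2I$.

We have $\mathbb E\,O^\top YO=(\operatorname{tr}Y/r)I$, and the cross term in $\|A'z\|^2$ is odd in $O$. Hence $\mathbb E[\|A'z\|^2\mid X]=z^\top Xz$. Moreover, $A'z=A\tilde z$ for $\tilde z=(\beta z_1,z_2,z_0)$, and $\tilde z^\top X\tilde z\le2z^\top Xz$. Lemma 2 and the second bound of Lemma 3 now give relative error $C\sqrt{q/s}\le\epsilon/3$. ∎

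### D.2 Lower Bound

Let

$$r=\min\{R,\lceil20(\epsilon+\kappa)R\rceil+1\},\qquad n=2r/\theta,\qquad M=I_{R-r}\oplus\frac rnI_n.$$

Put $q=\min\{r,c_3\log N\}$ for a small constant $c_3$. If the exponent in $N\ge R^C$ is large enough, then $c_3\log N\ge4$, and so $q\ge2$.

The vectors $z_i$ are all coordinate vectors, together with a successful sample from Lemma 6 for $z=(0,\sigma/\sqrt r)$, where $\sigma$ is uniform in $\{\pm1\}^n$. Each sampled vector has $z^\top Mz=1$. The total number of vectors is at most $CR^2N^{Cc_3}$, which is at most $N$ by the choice of constants.

Suppose $A=[A_0,A_+]$ is an $(\epsilon,\kappa)$-embedding with $R'\le R$ rows. Choose a projection $\Pi$ of rank $\min\{R',R-r\}$ whose range contains the columns of $A_0$. Its kernel has dimension at most $r$, and

$$\|\Pi A_+\|_F^2=\|\Pi A\|_F^2-\|A_0\|_F^2\le(\kappa+\epsilon)(R-r)\le r/20.$$

Let $F_a$ be the $a$-th column of $A_+/\sqrt r$. Then $\sum_a\|\Pi F_a\|^2\le1/20$. The coordinate vectors force $\|F_a\|^2\le2/n=\theta/r$, so every $F_a$ is light for $d=r$.

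The two conclusions of Lemma 4 cannot both hold for such a family. Hence $\operatorname{dev}(\sum_a\sigma_aF_a)>c_0\sqrt{q/r}$, and the choice of the sample gives $2\epsilon>c_0\sqrt{q/r}$.

If $\epsilon\le c_0/2$, this forces $q<r$. Therefore

$$c_3\log N<\frac{4\epsilon^2r}{c_0^2}\le\frac{80}{c_0^2}\,\epsilon^2(\epsilon+\kappa)R+2.$$

Since $c_3\log N\ge4$, we obtain $R>c_3c_0^2R^*/160$. This contradicts $R\le cR^*$ for small $c$. ∎
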